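# Sharp Constants and the Exact Regret Frontier of Variance-Aware Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Fan, Han, Lv, Xu and Zhou proved a high-probability regret bound for UCB-V that improves as the optimal arm becomes noisier. We determine how far bounds of this kind can be improved. We consider a fixed number of arms, rewards in $[0,1]$, and failure probability $\delta$ with $1\ll\log(1/\delta)\ll T$. For any fixed standard deviations in $(0,1/2)$, we characterize the attainable leading constants of the worst-case regret, indexed by the optimal arm. Not knowing the variances costs nothing at this order, provided the target constants depend continuously on them. In particular, let $\sigma_1^2$ be the optimal arm's variance and $\sigma_{-1}^2$ the sum of the other variances. Then regret
$$\big(c_1\sigma_{-1}\wedge c_2\sigma_{-1}^2/\sigma_1+o(1)\big)\sqrt{2T\log(1/\delta)}$$
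is attainable for all such variances if and only if $c_1\ge2$ and $c_2\ge1$. Our policy couples the exploration bonuses of different arms, and some coupling is necessary. With at least four arms of pairwise distinct variances, policies that score each arm by its own history attain at most one point of the frontier, and they miss the minimax constant.

## 1 Introduction

In a $K$-armed bandit, arm $a$ produces independent rewards in $[0,1]$ with mean $\mu_a$ and variance $\sigma_a^2$. A learner pulls arms $a_1,\dots,a_T$ and incurs the random regret $\mathrm{Reg}(T)\equiv\sum_{t\le T}\Delta_{a_t}$, where $\Delta_a\equiv\max_c\mu_c-\mu_a$. Variance-aware policies such as UCB-V [3] explore an arm less when its rewards vary little.

Fan et al. [1] found that the variance of the *optimal* arm also matters, in a favorable direction. Write $\sigma_{-i}^2\equiv\sum_{a\ne i}\sigma_a^2$. When arm $i$ is optimal, their Theorems 2 and 5 bound the regret of UCB-V, with probability $1-\delta$ and up to a lower-order term, by
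$$\Big(c_1\sigma_{-i}\wedge c_2\frac{\sigma_{-i}^2}{\sigma_i}\Big)\sqrt{2T\log(1/\delta)}.\tag{1}$$
Here $\delta=3K/T^2$, and the constants depend on a large exploration parameter $\rho$. For two arms they prove a trade-off lower bound that matches up to logarithmic factors. For $K$ arms they conjecture the corresponding optimality.

The bound (1) is one choice in a trade-off: reducing the regret when one arm is optimal can raise it when another is. This paper finds the whole trade-off, including its constants.

| | $c_1$ | $c_2$ |
|---|---|---|
| UCB-V, sufficient [1] | $8\sqrt\rho$ | $128\sqrt\rho$ |
| UCB-V with $K=2$, necessary (Proposition 2) | $>2$ | $\ge\sqrt2$ |
| Algorithm 1, sufficient (Theorem 4) | $2$ | $1$ |
| Any policy, necessary (Theorem 4) | $\ge2$ | $\ge1$ |

Table 1: Asymptotic constants for which (1) holds at every fixed variance vector, with $\delta=3K/T^2$.

### 1.1 Contributions

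**The exact region.** Suppose we ask for regret $(B_i+o(1))\sqrt{2T\log(1/\delta)}$ whenever arm $i$ is optimal. For fixed $\sigma\in(0,1/2)^K$, this is possible if and only if every probability vector $p$ satisfies
$$\sum_ip_iB_i\ \ge\ F_\sigma(p)\equiv\sum_i\sqrt{\sigma_i^2p_i(1-p_i)^2+p_i^2\sum_{a\ne i}\sigma_a^2p_a}.\tag{2}$$
The lower bound allows the learner to know the variances (Theorem 1). The matching policy estimates them (Theorem 2).

**A limit on index policies.** With equal variances, the $i$th summand of $F_\sigma$ depends on $p_i$ alone. With unequal variances and $K\ge3$, it also depends on how the remaining pulls are divided. For $K\ge4$ and pairwise distinct variances, this coupling prevents index policies from attaining more than one point of the $(K-1)$-dimensional frontier (Theorem 3).

**Sharp refined regret.** For every $K\ge2$, the best constants in (1) are $(2,1)$ (Theorem 4). For two arms, the value $2$ also marks a phase transition. If the regret coefficient is held below $c\sigma_1$ for a fixed $c<2$ when arm 2 is optimal, then it must be of order at least $\sigma_1$ when arm 1 is optimal, however small $\sigma_2$ is (Proposition 1).

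**Notation.** Throughout, $K\ge2$ is fixed, the learner knows $T$ and $\delta=\delta_T$, and
$$L\equiv\log(1/\delta_T)\to\infty,\qquad L/T\to0,\qquad \omega_T\equiv\sqrt{2L/T}.$$
Thus $T\omega_T=\sqrt{2TL}$. The probability simplex in $\mathbb R^K$ is $\mathcal P$, and $\mathcal P^\circ$ is the part with positive coordinates. The symbols $\wedge$ and $\vee$ denote minimum and maximum, coordinatewise for vectors, and $\|\cdot\|$ is the Euclidean norm. Each arm has its own independent reward stream, and $\bar X_a(k)$ is the mean of the first $k$ rewards of arm $a$. The vector of final pull counts is $n_T$.

## 2 A deterministic inequality for regret profiles

**Definition 1.** A sequence of possibly randomized policies, one for each horizon, *attains* the profile $B\in\mathbb R^K$ at $\sigma$ if the following holds. For each $\eta>0$ and all sufficiently large $T$, every instance with standard deviations $\sigma$ and every optimal arm $i$ of that instance satisfy
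$$\mathbb P\big(\mathrm{Reg}(T)>(B_i+\eta)\sqrt{2TL}\big)\le\delta_T.$$

Define
$$\Gamma_\sigma(B)\equiv\max_{p\in\mathcal P}\{F_\sigma(p)-\langle p,B\rangle\},\qquad\mathcal B(\sigma)\equiv\{B:\Gamma_\sigma(B)\le0\}.$$
Testing the vertices of $\mathcal P$ shows that members of $\mathcal B(\sigma)$ are nonnegative. For $m\in[0,1]^K$ with $m_i>0$, let
$$s_i(m)\equiv\Big(\frac{\sigma_i^2(1-m_i)^2}{m_i}+\sum_{a\ne i}\sigma_a^2m_a\Big)^{1/2}=\Big(\frac{\sigma_i^2}{m_i}-2\sigma_i^2+\sum_a\sigma_a^2m_a\Big)^{1/2}.\tag{3}$$
Under a fixed allocation $p\in\mathcal P^\circ$, the quantity $\sqrt T\,s_i(p)$ is the standard error of the plug-in estimate of the regret against arm $i$. Since $F_\sigma(p)=\sum_ip_is_i(p)$, condition (2) says that the budgets cover these errors on average.

For $q\in\mathcal P^\circ$, put
$$x_a(q)\equiv\sum_iq_i\,\partial_as_i(q)=\frac{\sigma_a^2}{2}\Big(\sum_i\frac{q_i}{s_i(q)}-\frac1{q_as_a(q)}\Big).\tag{4}$$
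After rescaling, this vector gives the means of the hard instance. In the next two lemmas, all $\sigma_a$ are positive.

**Lemma 1.** *Every maximizer $q$ in the definition of $\Gamma_\sigma(B)$ lies in $\mathcal P^\circ$ and satisfies*
$$B_i+\Gamma_\sigma(B)=s_i(q)+x_i(q)-\langle q,x(q)\rangle,\qquad i\in[K].\tag{5}$$
*The coordinatewise minimal members of $\mathcal B(\sigma)$ are those with $\Gamma_\sigma(B)=0$.*

We call this set of minimal members the *frontier*. Each line in direction $(1,\dots,1)$ meets it exactly once.

**Lemma 2.** *Fix $q\in\mathcal P^\circ$, write $x=x(q)$, and define $G_i(m)\equiv s_i(m)-s_i(q)-\langle m-q,x\rangle$. Then:*

1. *$x_a\le0$ for every $a$.*
2. *$\kappa\equiv\min_i\big\{x_i+\frac{\sigma_i^2(1-q_i)}{q_is_i(q)}\big\}>0$.*
3. *There is $c_0=c_0(q,\sigma)>0$ such that $\sum_iq_iG_i(m)\ge c_0\sum_a(\sqrt{m_a}-\sqrt{q_a})^2$ for all $m\in(0,1]^K$.*

Part 3 holds globally even though the functions $s_i$ are not convex. Both lemmas are proved in Appendix B.

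## 3 Asymptotic characterization of attainable regret

The proofs for this section are in Appendix C.

### 3.1 The exact region

**Theorem 1.** *Fix $\sigma\in(0,1/2)^K$. A profile $B$ is attainable at $\sigma$ by policies that may know $\sigma$ if and only if $B\in\mathcal B(\sigma)$. In particular, the smallest attainable constant profile has value $\max_{p\in\mathcal P}F_\sigma(p)$.*

Sufficiency follows from a stronger statement, in which the variances are unknown.

**Theorem 2.** *Let $B:[0,1/2]^K\to\mathbb R^K$ be continuous, with $B(\sigma)\in\mathcal B(\sigma)$ for all $\sigma$. There are $\varepsilon_T,\eta_T\to0$ such that Algorithm 1 with $\varepsilon=\varepsilon_T$ has the following property for all large $T$. On every instance with rewards in $[0,1]$, and for every optimal arm $i$,*
$$\mathbb P\big(\mathrm{Reg}(T)>(B_i(\sigma)+\eta_T)\sqrt{2TL}\big)\le\delta_T.$$

---

**Algorithm 1** Variance-aware policy with coupled bonuses

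**Input:** $T$, $\delta$, a map $B(\cdot)$, and $\varepsilon\in(0,\frac1{2K})$. Set $N=\lceil\varepsilon T\rceil$, $\beta=\sqrt{NL}$ and $A=[K]$.

1. For $k=1,\dots,N$, pull each arm in $A$ once, and then remove from $A$ every $a$ with $k\bar X_a(k)<\max_{c\in A}k\bar X_c(k)-2\beta$.
2. For every $a\in[K]$, let $\hat\sigma_a$ be the standard deviation of the empirical distribution of its first $\lfloor\beta\rfloor$ rewards. Set $\tilde\sigma_a=\hat\sigma_a+2\varepsilon$ and $b=B(\hat\sigma)$.
3. In each remaining round, let $n_a$ be the current counts and $p_a=n_a/T$. For $a\in A$, compute
$$W_a=\frac{\sum_{c\in A\setminus\{a\}}\tilde\sigma_c^2p_c}{(1-p_a)^2},\qquad\tau_{a,k}=\sqrt{\tilde\sigma_a^2T/k+W_a},$$
$$U_a=\min_{N\le k\le n_a}\Big\{\frac{\bar X_a(k)}{\omega_T}+\tau_{a,k}\Big\}-p_a\tau_{a,n_a}-b_a.$$
Pull an arm in $A$ with the largest $U_a$.

---

Step 2 is well defined for large $T$, because $1\le\beta\le N$ and no arm can be removed while $k\le2\beta$.

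Pulling one arm can raise the scores of the others. The main step of the analysis shows that the *largest* score is nevertheless nonincreasing, up to $O_\varepsilon(T^{-1/2})$, on every reward sequence.

### 3.2 Index policies and hard instances

An *index policy* assigns to arm $a$, after $n$ pulls, a score that is a measurable function of that arm's first $n$ rewards and an independent random seed. It pulls the arm with the largest current score and breaks ties in a fixed order.

The scoring function may depend on $a$, $n$, $T$, $\delta$ and the entire vector $\sigma$, but not on the current round. This class contains the fixed-horizon UCB-V of [1], as well as MOSS and its unbalanced version in [4].

**Theorem 3.** *Let $K\ge4$, and let $\sigma\in(0,1/2)^K$ have pairwise distinct coordinates. At most one point of the frontier is attainable by index policies. No sequence of index policies attains the constant profile with value $\max_pF_\sigma(p)$.*

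The proof shows that attaining a frontier point determines, to first order, how the allocation responds to changes in the means. At all but one possible frontier point, changing the means of two arms must give a third arm more pulls and a fourth arm fewer. An index policy cannot do this.

## 4 Refined regret with sharp constants

The proofs of the theorem and propositions in this section are in Appendix D.

**Theorem 4.** *For every $K\ge2$, Theorem 2 applies to*
$$B_i^\star(\sigma)\equiv\frac{\sigma_{-i}^2}{\sigma_i\vee(\|\sigma\|/2)},\qquad B^\star(0)\equiv0.$$
*The profile $B_i=c_1\sigma_{-i}\wedge c_2\sigma_{-i}^2/\sigma_i$ is attainable at every $\sigma\in(0,1/2)^K$ if and only if $c_1\ge2$ and $c_2\ge1$.*

At the confidence level of [1], with arm 1 optimal, the best bound of the form (1) is therefore
$$\mathrm{Reg}(T)\le\Big(4\sigma_{-1}\wedge\frac{2\sigma_{-1}^2}{\sigma_1}+o(1)\Big)\sqrt{T\log T}.$$

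**Proposition 1.** *Let $K=2$, $\sigma\in(0,1/2)^2$, $r=\sigma_2/\sigma_1$ and $c>0$. The least $B_1$ for which $(B_1,c\sigma_1)$ is attainable is*
$$\sigma_1\sup_{t\ge0}\Big\{2\sqrt{\frac{t(r^2+t)}{1+t}}-ct\Big\}.\tag{6}$$
*If $c<2$, this is at least $\sigma_1$ times a positive constant depending only on $c$. If $c\ge2$, it is asymptotic to $\frac{c-\sqrt{c^2-4}}2\cdot\frac{\sigma_2^2}{\sigma_1}$ as $r\to0$.*

**Example 1.** For two arms, $F_\sigma(p)=2\sqrt{p_1p_2Q}$ with $Q=p_1\sigma_2^2+p_2\sigma_1^2$. By Cauchy–Schwarz, $Q\ge p_1p_2(\sigma_1+\sigma_2)^2$, with equality at the Neyman allocation $p_a\propto\sigma_a$. Hence
$$(B_1,B_2)=\Big(\frac{2\sigma_2^2}{\sigma_1+\sigma_2},\frac{2\sigma_1^2}{\sigma_1+\sigma_2}\Big)$$
lies on the frontier for every pair of positive variances.

**Remark 1.** Theorem 1 also gives a fixed-variance, high-probability form of the $K$-armed conjecture in [1]. Suppose $B$ is attainable and $\max_aB_a\le C\|\sigma\|$ with $C\ge1$. Take $p_a=\sigma_a^2/(16C^2\|\sigma\|^2)$ for $a\ne i$. Then
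$$B_i+\frac{\sigma_{-i}^2}{16C\|\sigma\|}\ge\langle p,B\rangle\ge\sum_{a\ne i}\sigma_a\sqrt{p_a}(1-p_a)\ge\frac{\sigma_{-i}^2}{8C\|\sigma\|}.$$
Thus $B_i\ge\sigma_{-i}^2/(16C\|\sigma\|)$ for every $i$, which has the order of the coefficient in (1).

A better analysis of UCB-V cannot yield the constants of Theorem 4.

**Proposition 2.** *Let $K=2$ and $L\sim\alpha\log T$ with $\alpha>0$. Suppose the UCB-V of [1], with any fixed $\rho>1$, attains $B_i=c_1\sigma_{-i}\wedge c_2\sigma_{-i}^2/\sigma_i$ at every $\sigma\in(0,1/2)^2$. Then $c_1>2$ and $c_2\ge\sqrt2$.*

**Conclusion.** Inequality (2) describes all leading-order worst-case guarantees in the high-probability regime considered here. Our remainder is additive, so the finite-horizon bound of [1] can still be smaller when variances vanish with $T$. We do not treat growing $K$ or exact constants for expected regret.

## A Additional related works

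**Regret frontiers.** Koolen [5] found the exact frontier for two experts under full information. Lattimore [4] determined the bandit frontier for expected regret and a common noise level, up to constant factors, and asked about exact constants. The trade-off in [1] lets the variances decide which arm is favored. Theorem 1 gives exact constants with unequal variances, for high-probability regret.

**Regret tails.** High-probability lower bounds of order $\sqrt{T\log(1/\delta)}$ appear in [6, Chapter 17] and [7]. The papers [8, 9] determine optimal orders of tail exponents. These results do not describe a variance-dependent frontier.

**Precise asymptotics.** The papers [10, 11, 1] analyze the allocations and regret of particular UCB policies. The revision [2] settles the stability boundary of two-armed UCB-V. Our question concerns the best performance over all policies.

**Techniques.** The change of measure follows Lai and Robbins [12]. Step 1 of Algorithm 1 is successive elimination [13], with a confidence radius proportional to $1/k$ as in [8]. Arm-dependent offsets appear in [4], and bonuses that depend on other arms' counts appear in [14]. The potential in Lemma 6 is in the spirit of Blackwell approachability [15].

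## B Proofs for Section 2

### B.1 Proof of Lemma 1

Suppose $p_a=0$, and move $p$ a fraction $t$ toward the uniform vector. After replacing $1-p_i$ by $\sum_{c\ne i}p_c$, each radicand in (2) is a homogeneous cubic with nonnegative coefficients. Each summand therefore keeps at least the fraction $(1-t)^{3/2}$ of its value. Summand $a$ rises from zero to at least $\sigma_a\sqrt{t/K}(1-t/K)$. The gain has order $\sqrt t$ and all losses are $O(t)$, so $p$ is not a maximizer.

At an interior maximizer, $\partial_a\sum_iq_is_i(q)-B_a=s_a(q)+x_a(q)-B_a$ does not depend on $a$. Averaging with weights $q_a$ gives (5).

If $\Gamma_\sigma(B)=0$, lowering any coordinate of $B$ violates (2) at $q$. If $\Gamma_\sigma(B)<0$, every coordinate can be lowered. ∎

### B.2 Proof of Lemma 2

Write $\lambda_i=1/s_i(q)$. For $a\ne i$, compare the coefficients of each $\sigma_c^2$ in $q_a^2s_a(q)^2$ and $s_i(q)^2$. For $c=a$, $c=i$ and the remaining $c$, respectively, they satisfy
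$$q_a(1-q_a)^2\le q_a,\qquad q_a^2q_i\le(1-q_i)^2/q_i,\qquad q_a^2q_c\le q_c.$$
Consequently
$$\lambda_i\le\lambda_a/q_a\quad\text{for all }a,i,\tag{7}$$
and part 1 follows from (4).

Keeping only the $i$th term of the sum in (4) gives
$$x_i+\frac{\sigma_i^2\lambda_i(1-q_i)}{q_i}\ge\frac{\sigma_i^2\lambda_i(1-q_i)^2}{2q_i}>0.$$
This proves part 2.

For part 3, use (3) and the identities
$$s_i(m)-s_i(q)=\frac{\lambda_i}2\big[s_i(m)^2-s_i(q)^2-(s_i(m)-s_i(q))^2\big],$$
$$\frac1{m_i}-\frac1{q_i}=-\frac{m_i-q_i}{q_i^2}+\frac{(m_i-q_i)^2}{m_iq_i^2}.$$
Set $d_a=\sigma_a(\sqrt{m_a}-\sqrt{q_a})$ and $g_a=(m_aq_a)^{-1/2}$. The terms linear in $m-q$ cancel by (4), leaving
$$2\sum_iq_iG_i(m)=\sum_iq_i\lambda_i\big[d_i^2(q_i^{-1}+g_i)^2-(s_i(m)-s_i(q))^2\big].$$

Now $s_i(m)$ is the norm of the vector with entries $\sigma_a\sqrt{m_a}$ for $a\ne i$ and $\sigma_i(\sqrt{m_i}-1/\sqrt{m_i})$. The triangle inequality gives
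$$(s_i(m)-s_i(q))^2\le d_i^2(1+g_i)^2+\sum_{a\ne i}d_a^2.$$
After substitution, the coefficient of $d_a^2$ is
$$\lambda_a(1-q_a)(q_a^{-1}+1+2g_a)-\sum_{i\ne a}q_i\lambda_i.$$
By (7), this is at least $\lambda_a(1-q_a)>0$. ∎

## C Proofs for Section 3

### C.1 Proof of Theorem 1

For $y\in\mathbb R^K$, define an instance as follows. With $\theta=\omega_Ty_a$, arm $a$ takes the values $0,\frac12,1$ with probabilities
$$2(\sigma_a^2+\theta^2)-\theta,\qquad1-4(\sigma_a^2+\theta^2),\qquad2(\sigma_a^2+\theta^2)+\theta.$$
For fixed $y$ and large $T$, these probabilities are bounded away from zero. The mean is $\frac12+\omega_Ty_a$, and the variance is exactly $\sigma_a^2$. Let $\mathbb P_y$ be the law of the history under this instance.

Fix a sequence of policies attaining $B$ at $\sigma$. Call $p\in\mathcal P$ a *limit allocation at $x$* if $\limsup_T\mathbb P_x(n_T/T\in O)>0$ for every neighborhood $O$ of $p$. By compactness, limit allocations exist, and the distance from $n_T/T$ to their set tends to zero in probability.

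**Lemma 3.** *Let $p$ be a limit allocation at $x$. If $y$ has a unique largest coordinate $y_i$ and $\sum_ap_a(y_a-x_a)^2/\sigma_a^2\le1$, then $y_i-\langle p,y\rangle\le B_i$.*

*Proof.* Suppose not. Moving $y$ slightly toward $x$, we can find $\eta>0$ and a neighborhood $O$ of $p$ such that arm $i$ remains optimal and every $p'\in O$ satisfies
$$\sum_ap_a'(y_a-x_a)^2/\sigma_a^2\le1-2\eta,\qquad y_i-\langle p',y\rangle>B_i+\eta.$$

A pull of arm $a$ changes $\ell\equiv\log(d\mathbb P_x/d\mathbb P_y)$ by $O(\omega_T)$. By Taylor expansion, the conditional mean of this change under $\mathbb P_x$ is $\omega_T^2(y_a-x_a)^2/(2\sigma_a^2)+O(\omega_T^3)$. The martingale part of $\ell$ has variance $O(L)$. Hence, under $\mathbb P_x$,
$$\frac\ell L=\sum_a\frac{n_{a,T}}T\frac{(y_a-x_a)^2}{\sigma_a^2}+o_{\mathbb P}(1).$$

Along a subsequence, the event $E=\{n_T/T\in O,\ \ell\le(1-\eta)L\}$ thus has $\mathbb P_x$-probability at least some $c>0$. It follows that $\mathbb P_y(E)\ge ce^{-(1-\eta)L}>\delta_T$ for infinitely many $T$. On $E$, the regret under $y$ exceeds $(B_i+\eta)\sqrt{2TL}$, contradicting attainment. ∎

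Let $q$ be a maximizer for $\Gamma_\sigma(B)$, and take $x,G_i,\kappa,c_0$ from Lemma 2.

**Lemma 4.** *If $\|z\|_\infty\le\kappa/2$, every limit allocation $p$ at $x+z$ lies in $\mathcal P^\circ$ and satisfies*
$$\Gamma_\sigma(B)+c_0\sum_a\big(\sqrt{p_a\wedge q_a}-\sqrt{q_a}\big)^2\le2\|z\|_\infty.$$

*Proof.* If $p_i=0$, raising coordinate $i$ of $x+z$ by a large amount contradicts Lemma 3. So $p\in\mathcal P^\circ$.

Put $m=p\wedge q$, and let $i$ maximize $G_i(m)$. We claim that $m_i=p_i$. This is clear if $p=q$. Otherwise $m\ne q$, and $G_i(m)>0$ by Lemma 2(3). If $m_i$ were equal to $q_i$, we would have $s_i(m)\le s_i(q)$. Since $\langle m-q,x\rangle\ge0$ by Lemma 2(1), this would give $G_i(m)\le0$. The claim follows.

Define
$$y_i=x_i+\frac{\sigma_i^2(1-m_i)}{m_is_i(m)},\qquad y_a=x_a-\frac{\sigma_a^2m_a}{p_as_i(m)}\quad(a\ne i).\tag{8}$$
Since $m_i=p_i$ and $m_a\le p_a$, we have $\sum_ap_a(y_a-x_a)^2/\sigma_a^2\le1$. Also $y_a<0$ for $a\ne i$. The function
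$$\frac{m_is_i(m)}{1-m_i}=\Big(\sigma_i^2m_i+\frac{m_i^2}{(1-m_i)^2}\sum_{a\ne i}\sigma_a^2m_a\Big)^{1/2}$$
is nondecreasing in each coordinate. Because $m\le q$, it follows that $y_i\ge\kappa$. Thus $i$ is the unique largest coordinate of $y+z$.

Finally, $x\le0$, $m\le p$ and (5) give
$$y_i-\langle p,y\rangle=x_i-\langle p,x\rangle+s_i(m)\ge B_i+\Gamma_\sigma(B)+G_i(m).\tag{9}$$
Lemma 3, applied to $x+z$ and $y+z$, yields $\Gamma_\sigma(B)+G_i(m)\le2\|z\|_\infty$. Since $G_i(m)\ge\sum_aq_aG_a(m)$, Lemma 2(3) completes the proof. ∎

Taking $z=0$ gives $\Gamma_\sigma(B)\le0$, which is the necessity in Theorem 1. For sufficiency, apply Theorem 2 to the continuous map $\sigma'\mapsto B+(\Gamma_{\sigma'}(B)\vee0)(1,\dots,1)$. ∎

### C.2 Proof of Theorem 2

First fix $\varepsilon$. Constants $C_\varepsilon$ depend only on $\varepsilon$ and $K$, and all estimates are uniform over instances. Put $e_a(k)=(\bar X_a(k)-\mu_a)/\omega_T$.

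**Lemma 5.** *For large $T$, the following hold together with probability at least $1-\delta_T$:*

1. *$k|\bar X_a(k)-\mu_a|\le\beta$ for all $a$ and all $k\le N$.*
2. *$|\hat\sigma_a-\sigma_a|\le\varepsilon$ for all $a$.*
3. *$\sum_a(k_a/T)\,e_a(k_a)^2/\tilde\sigma_a^2\le1$ for all integers $k_a\in[N,T]$.*

*Proof.* We use the maximal inequalities of Hoeffding and Bernstein [16, 17]. For centered partial sums $S_k$ of i.i.d. variables in $[0,1]$ with variance $\sigma^2$,
$$\mathbb P\Big(\max_{k\le n}|S_k|\ge t\Big)\le2\exp\Big(-\frac{2t^2}n\Big)\wedge2\exp\Big(-\frac{t^2}{2n\sigma^2+2t/3}\Big).$$

Item 1 fails with probability at most $2Ke^{-2L}$. Item 2 holds if the first two empirical moments of each arm are accurate to $\varepsilon^2/3$. It therefore fails with probability at most $4K\exp(-2\lfloor\beta\rfloor\varepsilon^4/9)$. Both bounds are $o(\delta_T)$, since $\beta/L\to\infty$.

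For item 3, define the independent variables
$$Z_a=\max_{N\le k\le T}\frac{\sqrt{k/T}\,|e_a(k)|}{\sigma_a+\varepsilon}.$$
Cover $[N,T]$ by $C_\varepsilon$ intervals $[n,(1+\varepsilon)n]$ with $n\ge N$. On each interval, apply Bernstein's inequality with $t=z(\sigma_a+\varepsilon)\sqrt{2nL}$, where $0\le z\le1$. For large $T$ we have $t/(3n)\le\varepsilon^2/2$. Since $\sigma_a\le1/2$,
$$(\sigma_a+\varepsilon)^2\ge(1+\varepsilon)\big((1+\varepsilon)\sigma_a^2+\varepsilon^2/2\big).$$
Hence $\mathbb P(Z_a\ge z)\le C_\varepsilon e^{-(1+\varepsilon)z^2L}$.

Integrating gives $\mathbb E\exp\big((1+\varepsilon/2)L(Z_a^2\wedge1)\big)\le C_\varepsilon$. By independence and Markov's inequality,
$$\mathbb P\Big(\sum_aZ_a^2>1\Big)\le C_\varepsilon e^{-(1+\varepsilon/2)L}=o(\delta_T).$$
Item 2 implies $\tilde\sigma_a\ge\sigma_a+\varepsilon$, so item 3 follows. ∎

For the analysis, continue Step 3 until the surviving arms have $T$ pulls *in total*. This can only increase the regret. Index Step 3 by the survivors' total count $t$, and set $p_a=0$ for $a\notin A$.

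For the rest of this subsection, $s_a$ is computed with $\tilde\sigma$ in place of $\sigma$. Write
$$\tau_a\equiv\tau_{a,n_a}=\sqrt{\tilde\sigma_a^2/p_a+W_a}=\frac{s_a(p)}{1-p_a}.$$

**Lemma 6.** *Suppose $|A|\ge2$. For every reward sequence and every time $t_0$ in Step 3,*
$$\max_{a\in A}U_a(T)\le\max_{a\in A}U_a(t_0)+C_\varepsilon T^{-1/2}.$$

*Proof.* During Step 3, $p_a\in[\varepsilon,1-\varepsilon]$ and $\tilde\sigma_a\in[2\varepsilon,1]$ for all $a\in A$. On this range, $\tau_a$, $\tau_{a,k}$ and $w_a\equiv p_as_a(p)$ are bounded away from zero. Their first two derivatives in $p$ are bounded by $C_\varepsilon$.

Fix $k\le n_a$ and $j\in A$. Since $\partial_jW_a\ge0$ and $\tau_{a,k}\ge\tau_a$,
$$\partial_j(\tau_{a,k}-p_a\tau_a)\le\frac{\partial_jW_a}{2\tau_a}-\partial_j(p_a\tau_a).$$
For $j\ne a$, the right side is $(1-p_a)\partial_jW_a/(2\tau_a)=\tilde\sigma_j^2/(2s_a)$. For $j=a$, we have $\partial_aW_a=2W_a/(1-p_a)$, and the right side is
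$$\frac{W_a-\tau_a^2+\tilde\sigma_a^2/(2p_a)}{\tau_a}=-\frac{\tilde\sigma_a^2(1-p_a)}{2p_as_a}.$$
Suppose arm $j$ is pulled at time $t$. Evaluating the new minimum at the old minimizer gives, for every $a\in A$,
$$U_a(t+1)\le U_a(t)+\frac{\tilde\sigma_j^2\,(p_a-\mathbf 1\{a=j\})}{2Tw_a}+\frac{C_\varepsilon}{T^2}.\tag{10}$$

Let $g_a(t)=(U_a(t)-\max_cU_c(t_0))\vee0$ and $\Phi_t=\sum_aw_a(t)g_a(t)^2$. By (10),
$$\sum_aw_a(t)g_a(t+1)^2\le\Phi_t+\frac{\tilde\sigma_j^2}T\Big(\sum_ap_ag_a(t)-g_j(t)\Big)+\frac{C_\varepsilon}{T^2}(1+\Phi_t).$$
The middle term is nonpositive, because $j$ maximizes $g_a(t)$ and $\sum_ap_a\le1$. Also $w_a(t+1)\le(1+C_\varepsilon/T)w_a(t)$. Therefore
$$\Phi_{t+1}\le(1+C_\varepsilon/T)\Phi_t+C_\varepsilon/T^2.$$
Since $\Phi_{t_0}=0$, we obtain $\Phi_T\le C_\varepsilon/T$, which proves the lemma. ∎

We now work on the event of Lemma 5, with $i$ an optimal arm. Constants in $O(\cdot)$ may depend on $K$ and $\sup\|B(\cdot)\|$, but not on $\varepsilon$. Terms $o(1)$ vanish as $T\to\infty$ with $\varepsilon$ fixed.

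**(Step 1: arms pulled only during elimination.)** By Lemma 5(1), arm $i$ survives. An arm pulled $k$ times during elimination survived stage $k-1$, so $k\Delta_a\le4\beta+1$. Arms never pulled afterward thus contribute $O(\sqrt\varepsilon)\sqrt{2TL}$ to the regret. Since $b_i\ge0$, this also settles the case $|A|=1$.

**(Step 2: comparison with the optimal arm.)** Suppose $|A|\ge2$. Let $A'$ be the set of arms other than $i$ pulled after elimination. From now on, $n_a$, $p$, $s_a$ and $\tau$ refer to the end of the extended run, so $p\in\mathcal P$.

Consider the last pull of $a\in A'$. Just before it, arm $a$ had the largest score and $n_a-1\ge N$ observations. Choose $k=n_a-1$ in its minimum. Since $s_a$ is nondecreasing in the other coordinates, Lemma 6 gives
$$U_i(T)\le\mu_a/\omega_T+e_a(n_a-1)+s_a-b_a+o(1).$$
For the minimizing $k$ in $U_i(T)$, we also have
$$U_i(T)=\mu_i/\omega_T+e_i(k)+\tau_{i,k}-p_i\tau_i-b_i.$$
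Combining these,
$$\frac{\Delta_a}{\omega_T}\le\big[e_a(n_a-1)-e_i(k)-\tau_{i,k}\big]+\big[p_i\tau_i+s_a+b_i-b_a\big]+o(1).\tag{11}$$

**(Step 3: summation.)** Multiply (11) by $p_a$ and sum over $A'$. Put $P=\sum_{a\in A'}p_a$, so that $0\le1-p_i-P\le KN/T$. By Cauchy–Schwarz and Lemma 5(3),
$$\sum_{a\in A'}p_ae_a(n_a-1)-Pe_i(k)\le\Big(\sum_{a\in A'}\frac{\tilde\sigma_a^2p_a^2T}{n_a-1}+\frac{P^2\tilde\sigma_i^2T}k\Big)^{1/2}\le(1-p_i)\tau_{i,k}+o(1).$$
We have $W_i\le1/(1-p_i)\le1/\varepsilon$, so $\tau_{i,k}\le\sqrt{2/\varepsilon}$. The first bracket in (11) therefore contributes at most $O(\sqrt\varepsilon)+o(1)$.

Since $Pp_i\tau_i\le p_is_i$, the second bracket contributes at most
$$b_i+F_{\tilde\sigma}(p)-\langle p,b\rangle+O(\varepsilon).$$
Each summand of $F_\sigma(p)$ is a seminorm in $\sigma$. Hence
$$F_{\tilde\sigma}(p)\le F_{\hat\sigma}(p)+2\varepsilon\sqrt K\le\langle p,b\rangle+2\varepsilon\sqrt K.$$

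Altogether, $\mathrm{Reg}(T)\le(B_i(\hat\sigma)+O(\sqrt\varepsilon))\sqrt{2TL}$ for $T\ge T_0(\varepsilon)$, where $T_0$ does not depend on the instance. The map $B$ is uniformly continuous, and $\|\hat\sigma-\sigma\|_\infty\le\varepsilon$. Letting $\varepsilon_T\to0$ slowly enough that $T\ge T_0(\varepsilon_T)$ finishes the proof. ∎

### C.3 Proof of Theorem 3

Suppose a sequence of policies attains a frontier point $B$, so that $\Gamma_\sigma(B)=0$. Use the notation of Appendix C.1, and write $s_a=s_a(q)$.

**(Step 1: the forced response.)** Let $p$ be a limit allocation at $x+z$, and put $h=p-q$. By Lemma 4, $h=0$ when $z=0$, and $h\to0$ uniformly as $z\to0$.

For each $i$, apply construction (8) with $m=p$. By continuity and Lemma 2(2), $i$ is the unique largest coordinate of $y+z$ when $z$ is small. Equality holds in (9), so Lemma 3 gives
$$R_i\equiv G_i(p)+z_i-\langle p,z\rangle\le0\quad\text{for every }i.$$
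Lemma 2(3) gives $\sum_iq_iR_i\ge-\langle h,z\rangle$. Hence every $R_i$ is $O(\|h\|\|z\|)$.

Expand $G_i$ at $q$, and put $v=\sum_a\sigma_a^2h_a$ and $w=-2(\langle h,x\rangle+\langle p,z\rangle)$. For some $\zeta=z+o(\|h\|)$, we obtain
$$h_a=\frac{q_a^2}{\sigma_a^2}\,(v+s_aw+2s_a\zeta_a),\qquad a\in[K].\tag{12}$$
Substituting (12) into $\sum_ah_a=0$ and $\sum_a\sigma_a^2h_a=v$ yields
$$M\binom vw=-2\sum_cq_c^2s_c\zeta_c\binom{\sigma_c^{-2}}1,\qquad M=\begin{pmatrix}\sum q_a^2/\sigma_a^2&\sum q_a^2s_a/\sigma_a^2\\ \sum q_a^2-1&\sum q_a^2s_a\end{pmatrix}.$$
The lower left entry of $M$ is negative and the others are positive, so $\det M>0$. Thus $h=D\zeta$ for a fixed matrix $D$. It follows that
$$h=Dz+o(\|z\|),\qquad D_{ac}=-\frac{2q_a^2q_c^2s_c}{\sigma_a^2}\,(1,s_a)\,M^{-1}\binom{\sigma_c^{-2}}1\quad(a\ne c).\tag{13}$$
The remainder is uniform over limit allocations.

**(Step 2: the constraint on index policies.)** Now suppose the policies are index policies and that $s_a\ne s_b$ for some arms $a,b$. Choose two other arms $c,d$. By (13), the minor of $D$ with rows $a,b$ and columns $c,d$ is a nonzero multiple of
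$$(s_a-s_b)(\sigma_c^{-2}-\sigma_d^{-2})\ne0.$$
So there is $z$ supported on $\{c,d\}$ with $(Dz)_a=1$ and $(Dz)_b=-1$.

Fix a sufficiently small $t>0$. Under $x$, we have $n_T/T\to q$ in probability. Under $x+tz$, with probability tending to one,
$$n_{a,T}/T>q_a+t/2,\qquad n_{b,T}/T<q_b-t/2.$$

Couple the two runs using the same seed and the same reward streams for $a$ and $b$. This is possible because the laws of these arms are unchanged. Whenever one of $a,b$ is pulled, their two scores and the tie rule determine which one it is. The pair $(n_a,n_b)$ therefore follows the same increasing lattice path in both runs. Its two terminal values must be ordered coordinatewise, a contradiction.

**(Step 3: the remaining point.)** All $s_a$ must therefore equal a common value $s$. By (3), $\sigma_a^2(q_a^{-1}-2)$ is then a constant $\theta$. It is positive because some $q_a<1/2$.

Thus $q_a=\sigma_a^2/(\theta+2\sigma_a^2)$, and $\sum_aq_a=1$ determines $\theta$ uniquely. Equation (5) then determines $B$. Moreover, (4) gives $x_a=-(\theta+\sigma_a^2)/(2s)$, so this $B$ is not constant. The constant profile with value $\max_pF_\sigma(p)$ lies on the frontier, so index policies do not attain it. ∎

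## D Proofs for Section 4

### D.1 Proof of Proposition 1

Put $p=(1,t)/(1+t)$ in (2) and divide by $p_1$. The remaining constraint, at $p_1=0$, is automatic. Theorem 1 now gives (6).

If $c<2$, the supremum is at least $\sup_t\{2t/\sqrt{1+t}-ct\}>0$.

If $c\ge2$, substitute $t=r^2u$. The supremum divided by $r^2$ becomes
$$\sup_{u\ge0}\Big\{2\sqrt{\frac{u(1+u)}{1+r^2u}}-cu\Big\}.\tag{14}$$
As $r\downarrow0$, this increases to $\sup_u\{2\sqrt{u(1+u)}-cu\}$.

Let $\theta=(c-\sqrt{c^2-4})/2$, so that $\theta+1/\theta=c$. Then
$$2\sqrt{u(1+u)}\le\theta(1+u)+u/\theta=\theta+cu.$$
Equality holds at $u=\theta^2/(1-\theta^2)$ if $c>2$, and in the limit $u\to\infty$ if $c=2$. The limit of (14) is therefore $\theta$. ∎

### D.2 Proof of Theorem 4

The map $B^\star$ is continuous, including at zero, because $B_i^\star\le2\|\sigma\|$. It suffices to verify (2) when all variances are positive. The verification is homogeneous in $\sigma$ and needs no upper bound on its coordinates.

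**(Step 1: two arms.)** Assume $r=\sigma_2/\sigma_1\le1$. Then $B_1^\star=r^2\sigma_1$ and $B_2^\star=c\sigma_1$, where $c=r^{-1}\wedge2(1+r^2)^{-1/2}$. By (14), we need
$$(1+cu)^2(1+r^2u)\ge4u(1+u)\qquad\text{for all }u\ge0.$$

If $c=1/r$, Hölder's inequality bounds the left side below by $(1+u)^3\ge4u(1+u)$.

If $c=2/\sqrt{1+r^2}$, then $(1+cu)^2\ge(1+2u)^2/(1+r^2)$. The required inequality follows from
$$(1+2u)^2(1+r^2u)-4u(1+u)(1+r^2)=1-r^2+r^2(1+u)(2u-1)^2\ge0.$$

**(Step 2: any number of arms.)** Since $p_a\le1-p_i$ for $a\ne i$, the $i$th summand of $F_\sigma(p)$ is at most $\frac12F_{(\sigma_i,\sigma_{-i})}(p_i,1-p_i)$. Step 1 therefore gives
$$F_\sigma(p)\le\frac12\sum_ip_iB_i^\star+\frac12\sum_i\sum_{a\ne i}\frac{p_a\sigma_i^2}{\sigma_{-i}\vee(\|\sigma\|/2)}.$$
As $\sigma_{-i}\ge\sigma_a$ for $a\ne i$, the double sum is at most $\sum_ap_aB_a^\star$. This proves (2).

Since $B_i^\star\le2\sigma_{-i}\wedge\sigma_{-i}^2/\sigma_i$, the conditions $c_1\ge2$ and $c_2\ge1$ are sufficient.

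**(Step 3: necessity.)** By Theorem 1, the proposed profile satisfies (2) for every $\sigma\in(0,1/2)^K$. Restrict $p$ to arms 1 and 2, and let all other variances tend to zero. This gives the two-armed inequality.

Taking $\sigma_1=\sigma_2$ and $p=(\frac12,\frac12)$ yields $c_2\ge1$. Letting $\sigma_2\to0$ with $p$ fixed yields $c_1\sigma_1p_2\ge2\sigma_1p_2\sqrt{p_1}$. Sending $p_1\uparrow1$ gives $c_1\ge2$. ∎

### D.3 Proof of Proposition 2

We use the following case of [1, Theorem 1 and Example 1]. Suppose two arms have fixed positive variances, and their gap divided by $\sqrt{\log T/T}$ has a finite limit. Then the allocation $n_T/T$ of UCB-V converges in probability to the limit of the vectors $p\in\mathcal P^\circ$ that equalize
$$\mu_a+\sigma_a\sqrt{\rho\log T/(Tp_a)},\qquad a=1,2.$$

Let $\gamma=\sqrt{\rho/(2\alpha)}$. By this result, any $p\in\mathcal P^\circ$ is the limit allocation at $x_a=-\gamma\sigma_a/\sqrt{p_a}$. For $\{i,j\}=\{1,2\}$, maximize $y_i-y_j$ over the ellipse in Lemma 3. We obtain
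$$B_i\ge p_j\Big(\frac{\gamma\sigma_j}{\sqrt{p_j}}-\frac{\gamma\sigma_i}{\sqrt{p_i}}+\sqrt{\frac{\sigma_1^2}{p_1}+\frac{\sigma_2^2}{p_2}}\Big).$$
When the right side is nonpositive, the inequality follows from $B_i\ge0$.

Take $i=2$, let $\sigma_2\to0$, and then let $p_1\uparrow1$. This gives $c_1\ge\gamma+1$.

Next take $i=1$ and $p_2=(u\sigma_2/\sigma_1)^2$, and let $\sigma_2\to0$. This gives
$$c_2\ge\gamma u-\gamma u^2+u\sqrt{1+u^2}\qquad\text{for every }u>0.$$
At $u=1$, we get $c_2\ge\sqrt2$. If $\gamma\le1$, the right side is unbounded in $u$. Hence $\gamma>1$ and $c_1>2$. ∎
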